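\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,lmodern}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}
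\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A short proof of the large-sample limit for infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinitesimal gradient boosting describes tree-based gradient boosting with a vanishing learning rate by a differential equation in a function space. \citet{DD24b} showed that its trajectory converges almost surely to a deterministic one as the sample grows. We give a short, self-contained proof of this theorem, with the same norm, moment condition and time interval. Balls of the state space are weakly compact, and an observation sees a predictor only through a weakly continuous functional. This replaces the regularity theory for averages of trees and the entropy estimates of the original argument. We also show that an envelope condition, implicit in the original proof, cannot be dropped.
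\end{abstract}

\textbf{Keywords:} gradient boosting, uniform law of large numbers, weak compactness.

\textbf{MSC 2020 subject classifications:} primary 62G05; secondary 60F15.

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} builds a predictor by adding up many small regression trees, each fitted to the residuals left by the previous ones. Much of its statistical theory concerns consistency, see for instance \citet{J04} and \citet{ZY05}. The evolution of the predictor in time was studied by \citet{DD24a}. For trees whose splits are selected by a softmax rule, they proved that the algorithm converges, as the learning rate vanishes, to the solution of a differential equation. Its vector field $\T_n$ depends on the $n$ observations, and the solution is called infinitesimal gradient boosting.

The main theorem of \citet[Theorem~2.13]{DD24b} is a strong law of large numbers for this solution.\footnote{Statement numbers refer to the arXiv version of that paper.} The convergence takes place in a space $\W^q$ of primitives of $L^q(\pi_0)$ functions, where $\pi_0$ is the distribution of the corners of a random leaf. The same authors later recovered a law of large numbers in a reproducing kernel Hilbert space, on their way to a central limit theorem \citep{DD26}. The standing assumption of that work excludes the exponential loss and residuals of infinite variance, both of which are allowed in the theorem considered here.

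The difficulty is that $\T_n$ is evaluated at a predictor that itself depends on the sample, so that a law of large numbers is needed uniformly over a ball of $\W^q$. The original proof obtains it from the regularity of $x\mapsto F(x)$. It bounds the $\pi_0$-mass of thin slabs by induction along the tree (Lemma~A.1) and deduces a modulus of continuity on $\W^q$ (Proposition~3.3). It then truncates the response, applies an entropy theorem for H\"older classes, and combines the result with a bracketing of all rectangles (Lemma~A.2 and Proposition~3.6).

Our purpose is to show that none of these steps is needed. What matters is the continuity of $F\mapsto F(x)$ for fixed $x$. By the very definition of $\W^q$, this map is continuous for the weak topology, and in that topology the ball is a compact metrizable space. The predictor can therefore be treated as an ordinary compact parameter, for which uniformity takes a few lines. Uniformity over rectangles is not required either, because Fubini's theorem lets us work with one branch of the tree at a time. Two further simplifications shorten the rest of the proof. The contribution of a branch is one fixed smooth function of finitely many averages, which makes separate estimates on leaf values, scores and softmax weights (Lemmas~4.1--4.3 of the original) unnecessary. Finally, a single application of Gr\"onwall's lemma replaces the step-by-step extension of the time interval.

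The uniform law for a compact parameter is classical: see \citet{W49}, \citet{M53}, \citet{J69} and \citet[Example~19.8]{vdV98}. Weak compactness also serves to prove consistency in infinite-dimensional stochastic optimization, as in \citet{GM25}. From \citet{DD24a,DD24b} we keep the change of measure to uniform splits, the expansion of a leaf over its corners, the domination by Doob's inequality, and the plan of passing from vector fields to solutions. All of these are proved again below, and no result of those papers is assumed.

The paper is organized as follows. Section~\ref{sec:main} gives the model, the assumptions and the results, the main one being Theorem~\ref{thm:main}. Section~\ref{sec:prelim} presents a formula for the vector field and two lemmas, and Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{sec:example}, which the proofs do not use, shows by an example how one of the original assumptions has to be read.

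\section{Setting and main results}\label{sec:main}

\subsection{Setting and notation}

\textbf{Data and loss}. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with law $\P$ on $[0,1]^p\times\mathcal{Y}$, where $\mathcal{Y}\subset\R$, and let $\P_n=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_i)}$. The letter $\mu$ stands for either $\P$ or $\P_n$, and $\mu[\phi]$ for the integral of $\phi(x,y)$. For $A\subset[0,1]^p$ we put $\mu(A)=\mu[\1_A(x)]$ and $\mu[\phi\mid A]=\mu[\phi\1_A(x)]/\mu(A)$, with $0/0=0$. The loss is a function $L(y,z)$ on $\mathcal{Y}\times\R$, and $L',L''$ are its derivatives in $z$. Predictors belong to the space $\B$ of bounded measurable functions on $[0,1]^p$, with the supremum norm $\norm{\cdot}_\infty$.

\textbf{Softmax gradient trees}. Fix integers $d,K\geq1$ and a real number $\beta\geq0$. A cell is a product of intervals $A\subset[0,1]^p$, with endpoints $a_j<b_j$. Given $\mu$ and $F\in\B$, the \emph{statistics} of $A$ are
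\[
m=\mu(A),\qquad g=\mu[L'(y,F(x))\mid A],\qquad h=\mu[L''(y,F(x))\mid A],
\]
except that we set $(m,g,h)=(0,0,1)$ when $\mu(A)=0$. A split $(j,u)\in\{1,\dots,p\}\times(0,1)$ cuts $A$ into a lower part, where $x_j\leq(1-u)a_j+ub_j$, and the remaining upper part. Its score $\Delta$ is the sum of $mg^2$ over the two parts.

To divide a cell, one draws $K$ independent uniform splits and selects one of them with probability proportional to $e^{\beta\Delta}$. Doing so recursively from $[0,1]^p$ down to depth $d$ produces $2^d$ leaves. The softmax gradient tree is the random function equal to $-g/h$ on each leaf. Its pointwise expectation, for fixed $\mu$ and $F$, is denoted by $\T_\mu(F)$. We write $\T_n=\T_{\P_n}$ and $\T=\T_\P$.

\textbf{Function spaces}. Let $V(A)$ be the set of those vertices of the closure of $A$ that lie in $[0,1)^p$. Let $\pi_0$ be the probability measure proportional to $\E[\sum_A\sum_{c\in V(A)}\delta_c]$, where $A$ runs over the leaves of a tree grown with $\beta=0$. For $1\leq r\leq\infty$, the space $\W^r$ consists of the functions
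\begin{equation}\label{eq:W}
F(x)=\int_{[0,x]}f\,\rmd\pi_0,\qquad f\in L^r(\pi_0),
\end{equation}
where $[0,x]=\prod_j[0,x_j]$. The density $f$ is determined by $F$, and $\norm{F}_{\W^r}=\norm{f}_{L^r(\pi_0)}$. Thus $\W^r$ is isometric to $L^r(\pi_0)$, and $\norm{\cdot}_\infty\leq\norm{\cdot}_{\W^r}\leq\norm{\cdot}_{\W^\infty}$.

\textbf{Infinitesimal gradient boosting}. Consider the equation
\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}F_t=\T_\mu(F_t),\qquad t\geq0,
\end{equation}
started from the constant function $\argmin_z\mu[L(y,z)]$. Its maximal solution is denoted by $(\hat F^n_t)$ when $\mu=\P_n$, and by $(\hat F_t)_{0\leq t<t_{\max}}$ when $\mu=\P$.

\subsection{Assumptions}

The following are Assumptions~2.4--2.7 of \citet{DD24b}. Conditional expectations refer to a fixed regular conditional law of $Y$ given $X$. For $R>0$, set
\[
G_R(y)=\sup_{\abs z\leq R}\abs{L'(y,z)},\qquad H_R(y)=\sup_{\abs z\leq R}L''(y,z).
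\]

\begin{assumption}\label{ass:1}
The loss is $C^2$, and $L''$ is positive and locally Lipschitz in $z$. For each $z$, the variables $L(Y,z)$, $L'(Y,z)$ and $L''(Y,z)$ are integrable. The function $z\mapsto\E[L(Y,z)]$ has a unique minimizer.
\end{assumption}

\begin{assumption}\label{ass:2}
For some $q\in(1,\infty)$ and all $R$, $\sup_x\E[G_R(Y)^q\mid X=x]<\infty$.
\end{assumption}

\begin{assumption}\label{ass:3}
At least one of the functions $\abs{L'}/L''$ and $1/L''$ is bounded on $\mathcal{Y}\times[-R,R]$ for all $R$.
\end{assumption}

\begin{assumption}\label{ass:4}
Let $\ell_1(x,z)=\E[L'(Y,z)\mid X=x]$ and $\ell_2(x,z)=\E[L''(Y,z)\mid X=x]$. For each $R$ there is $C$ such that, on $[0,1]^p\times[-R,R]$, both functions are bounded by $C$ and $C$-Lipschitz in $z$, and $\ell_2\geq1/C$.
\end{assumption}

Assumption~\ref{ass:1} does not say whether the Lipschitz constants may depend on $y$. If they may not, as is the case for the squared, cross-entropy and exponential losses, then $H_R(y)\leq L''(y,0)+C_R$, and so
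\begin{equation}\label{eq:env}
\E[H_R(Y)]<\infty\quad\text{for all }R.
\end{equation}
We do allow the constants to depend on $y$, and assume only the consequence~\eqref{eq:env}. This is exactly the integrable envelope for $L''$ invoked in the proof of \citet[Proposition~3.6]{DD24b}. Without it the theorem is false, by Proposition~\ref{prop:example} below. Apart from that proposition, Assumptions~\ref{ass:1}--\ref{ass:4} and~\eqref{eq:env} are in force throughout, and $q$ is any exponent satisfying Assumption~\ref{ass:2}.

\subsection{Convergence to the population limit}

We first record that the dynamics is well defined. This does not use~\eqref{eq:env}.

\begin{proposition}\label{prop:ode}
The operator $\T_\mu$ maps $\B$ into $\W^\infty$, and is bounded and Lipschitz on bounded sets. For each initial value in $\W^\infty$, in particular for each constant, Equation~\eqref{eq:ode} has a unique maximal solution, which is the same in $\W^\infty$ and in $\B$. If its lifetime is finite, it is unbounded in $\B$.
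\end{proposition}

Next come the convergence of the vector fields and the main theorem.

\begin{theorem}\label{thm:operator}
Let $1<r<\infty$. Almost surely, for every bounded set $B\subset\W^r$,
\[
\sup_{F\in B}\norm{\T_n(F)-\T(F)}_{\W^q}\longrightarrow0.
\]
\end{theorem}

\begin{theorem}[{\citealp[Theorem~2.13]{DD24b}}]\label{thm:main}
Almost surely, for every $T<t_{\max}$, the process $(\hat F_t^n)$ is defined on $[0,T]$ for all large $n$, and
\[
\sup_{0\leq t\leq T}\norm{\hat F^n_t-\hat F_t}_{\W^q}\longrightarrow0.
\]
\end{theorem}

\begin{remark}
Theorem~2.10 of \citet{DD24b} states the conclusion of Theorem~\ref{thm:operator} for bounded subsets of $\B$. Its proof covers bounded subsets of $\W^r$, and only those are used afterwards. The wider statement does not hold. Take the squared loss, $X$ uniform and $Y=0$, and let $F$ be the indicator of $\{X_1,\dots,X_n\}$. Then $\T(F)=0$, while $\T_n(F)(X_1)=-1$.
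\end{remark}

The last statement justifies our reading of Assumption~\ref{ass:1}.

\begin{proposition}\label{prop:example}
There are $L$ and $\P$ satisfying Assumptions~\ref{ass:1}--\ref{ass:4}, with Lipschitz constants for $L''$ that depend on $y$, for which the conclusion of Theorem~\ref{thm:main} fails almost surely, even in the supremum norm.
\end{proposition}

\section{Preliminaries}\label{sec:prelim}

\subsection{An explicit formula for the operator}

A \emph{branch} $\theta$ consists of a word $v\in\{0,1\}^d$ and of $K$ splits for each level $l=1,\dots,d$. Let $Q$ be the uniform distribution on branches. Start from the cell $[0,1]^p$. At level $l$, apply each of the $K$ splits to the current cell, which gives $2K$ cells. Then move to the lower part of the \emph{first} split if $v_l=0$, and to its upper part if $v_l=1$. Call $A_\theta$ the cell reached after level $d$.

The $2dK$ cells so obtained depend on $\theta$ alone. List their statistics by level, then by split, with the side $v_l$ first. This gives a vector $s_\mu(F,\theta)$ in the open set $D=(\R^2\times(0,\infty))^{2dK}$. For $s\in D$, define
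\begin{equation}\label{eq:Phi}
\Phi(s)=-\frac gh\,\prod_{l=1}^d\frac{2Ke^{\beta\Delta_l^1}}{\sum_{k=1}^Ke^{\beta\Delta_l^k}}.
\end{equation}
Here $g,h$ are the entries of $s$ attached to the final cell, and $\Delta_l^k$ is the score of the $k$th split at level $l$, which is a polynomial in $s$. The function $\Phi$ does not depend on $\mu$, $F$ or $\theta$. We shall use only that it is smooth on $D$ and that $\abs\Phi\leq(2K)^d\abs{g/h}$.

Put $\psi_\mu(F,\theta)=\Phi(s_\mu(F,\theta))$. Then
\begin{equation}\label{eq:rep}
\T_\mu(F)=S\psi_\mu(F,\cdot),\qquad\text{where}\quad S\psi(x)=\int\psi(\theta)\1_{A_\theta}(x)\,Q(\rmd\theta).
\end{equation}
Indeed, the contribution of the leaf with address $v$ involves only the $d$ divisions leading to it. At each division, given the current cell, the proposals $\zeta_1,\dots,\zeta_K$ are exchangeable. Their selection probabilities $w_k$ therefore satisfy $\E[\sum_kw_k\phi(\zeta_k)]=\E[Kw_1\phi(\zeta_1)]$ for every bounded measurable $\phi$. Using this at the $d$ levels, and writing the sum over $v$ as $2^d$ times an average, gives~\eqref{eq:rep}.

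\subsection{A norm estimate}

By the next lemma, a variant of \citet[Lemma~3.2]{DD24b}, it is enough to estimate the coefficients $\psi_\mu$.

\begin{lemma}\label{lem:S}
For $1\leq r\leq\infty$, the linear map $S$ sends $L^r(Q)$ into $\W^r$, with norm at most $2^p$.
\end{lemma}

\subsection{Weak compactness and a uniform law of large numbers}\label{sec:weak}

Let $1<r<\infty$, and give the ball $B=\{F:\norm F_{\W^r}\leq R\}$ the weak topology of $\W^r$. Since $L^r(\pi_0)$ is reflexive and has a separable dual, $B$ is \emph{compact and metrizable} \citep[Chapter~3]{B11}. By~\eqref{eq:W}, each evaluation $F\mapsto F(x)$ is a linear functional of norm at most one. It is therefore \emph{continuous on $B$}, with values in $[-R,R]$. These two facts give all the uniformity that we need.

\begin{lemma}\label{lem:ulln}
Fix a cell $A$, and let $\phi_F(x,y)$ be either $L'(y,F(x))\1_A(x)$ or $L''(y,F(x))\1_A(x)$. Then $F\mapsto\mu[\phi_F]$ is continuous on $B$, and
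\[
\sup_{F\in B}\abs{\P_n[\phi_F]-\P[\phi_F]}\longrightarrow0\quad\text{almost surely.}
\]
\end{lemma}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:S} and~\ref{lem:ulln}}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
Fix $x$, and let $a_j<b_j$ be the endpoints of $A_\theta$. For $Q$-almost every $\theta$, no cut passes through $x$, and then
\[
\1_{A_\theta}(x)=\prod_{j=1}^p\big(\1_{\{a_j\leq x_j\}}-\1_{\{b_j\leq x_j,\ b_j<1\}}\big)=\sum_{c\in V(A_\theta)}\sigma(\theta,c)\1_{[0,x]}(c),
\]
with signs $\sigma=\pm1$ that do not depend on $x$. The measure $Q(\rmd\theta)\sum_{c\in V(A_\theta)}\delta_c$ on pairs $(\theta,c)$ has total mass $Z\in[1,2^p]$. Let $\nu$ be its normalization. Under $Q$, the cell $A_\theta$ is distributed as a uniformly chosen leaf of a tree with $\beta=0$, so $c$ has law $\pi_0$ under $\nu$. Hence
\[
S\psi(x)=Z\,\E_\nu[\sigma\psi\1_{[0,x]}(c)]=\int_{[0,x]}f\,\rmd\pi_0,\qquad f(c)=Z\,\E_\nu[\sigma\psi\mid c].
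\]
Conditional expectation contracts $L^r$, and the law of $\theta$ under $\nu$ has density at most $2^p/Z$ with respect to $Q$. Thus $\norm f_{L^r(\pi_0)}\leq Z(2^p/Z)^{1/r}\norm\psi_{L^r(Q)}\leq2^p\norm\psi_{L^r(Q)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ulln}]
For each $(x,y)$, the map $F\mapsto\phi_F(x,y)$ is continuous on $B$. It is bounded by $G_R(y)+H_R(y)$, which is integrable. Dominated convergence gives the first claim.

For an open set $U\subset B$, let $\phi_U^+=\sup_{F\in U}\phi_F$ and $\phi_U^-=\inf_{F\in U}\phi_F$. These functions are measurable because $U$ is separable. By dominated convergence, $\P[\phi_U^+-\phi_U^-]\to0$ as $U$ shrinks to a point. Given $\epsilon>0$, we can thus cover the compact space $B$ by finitely many sets $U$ with $\P[\phi_U^+-\phi_U^-]\leq\epsilon$. For $F$ in such a set,
\[
\abs{\P_n[\phi_F]-\P[\phi_F]}\leq\epsilon+\max_\pm\abs{\P_n[\phi_U^\pm]-\P[\phi_U^\pm]}.
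\]
Apply the strong law of large numbers to the finitely many functions $\phi_U^\pm$, and let $\epsilon\to0$ along a sequence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ode}}

\begin{proof}
Let $\norm F_\infty\leq R$ and $\mu=\P$. In a cell of positive mass, $g$ and $h$ are averages of $\ell_1(x,F(x))$ and $\ell_2(x,F(x))$. By Assumption~\ref{ass:4}, each entry of $s_\mu(F,\theta)$ is $C$-Lipschitz in $F$ for the supremum norm, and
\begin{equation}\label{eq:box}
s_\mu(F,\theta)\in\big([0,1]\times[-C,C]\times[1/C,C]\big)^{2dK},
\end{equation}
where $C\geq1$ does not depend on $\theta$. The same holds for $\mu=\P_n$, with $C$ depending on the sample, since the finitely many functions $L'(Y_i,\cdot)$ and $L''(Y_i,\cdot)>0$ are locally Lipschitz. The smooth function $\Phi$ is bounded and Lipschitz on the compact box~\eqref{eq:box}. So $F\mapsto\psi_\mu(F,\cdot)\in L^\infty(Q)$ is bounded and Lipschitz on $\{\norm F_\infty\leq R\}$, and Lemma~\ref{lem:S} gives the first assertion.

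For fixed splits, the cells $A_\theta$ partition the cube as $v$ varies. Hence $S1=2^{-d}$, and constants belong to $\W^\infty$. The Picard--Lindel\"of theorem applies both in $\W^\infty$ and in $\B$. If a solution in $\W^\infty$ stays bounded in $\B$ on a finite interval $[0,\tau)$, then its derivative is bounded in $\W^\infty$, so it has a limit at $\tau$ and can be continued. This proves the last assertion, and shows that the two maximal solutions coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:operator}}

\begin{proof}
It suffices to treat the ball $B$ of Section~\ref{sec:weak} for each integer $R$. Put
\[
e_n(\theta)=\sup_{F\in B}\abs{\psi_{\P_n}(F,\theta)-\psi_\P(F,\theta)}.
\]
By the continuity in Lemma~\ref{lem:ulln}, the supremum may be taken over a countable dense subset of $B$, so $e_n$ is jointly measurable in $\theta$ and the sample. By~\eqref{eq:rep} and Lemma~\ref{lem:S}, it is enough to show that $\norm{e_n}_{L^q(Q)}\to0$ almost surely. We first fix $\theta$.

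\emph{Convergence.} Let $A$ be one of the $2dK$ cells of $\theta$. If $\P(A)=0$, then almost surely its statistics equal $(0,0,1)$ under $\P$ and under every $\P_n$. Otherwise $\P_n(A)\to\P(A)>0$ almost surely, and Lemma~\ref{lem:ulln} applies to the numerators of $g$ and $h$. Thus, almost surely, $s_{\P_n}(F,\theta)\to s_\P(F,\theta)$ uniformly on $B$. The limit lies in the box~\eqref{eq:box}, near which $\Phi$ is uniformly continuous. Hence $e_n(\theta)\to0$ almost surely.

\emph{Domination.} Let $M(\theta)=\sup_n\P_n[G_R(y)\mid A_\theta]$. For $F\in B$, the empirical statistics of $A_\theta$ satisfy $\abs{g/h}\leq C$ in the first case of Assumption~\ref{ass:3}, and $\abs{g/h}\leq CM(\theta)$ in the second. Since $\psi_\P$ is bounded, there is a deterministic constant $C'$, independent of $\theta$, such that
\[
\sup_ne_n(\theta)\leq C'(1+M(\theta)).
\]
If $\P(A_\theta)=0$, then $M(\theta)=0$ almost surely. Otherwise the successive observations falling in $A_\theta$ are independent with law $\P(\cdot\mid A_\theta)$, and $M(\theta)$ is the supremum of the sample means of $G_R$ along them. Sample means form a reverse martingale, so Doob's inequality gives
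\[
\E[M(\theta)^q]\leq\Big(\frac q{q-1}\Big)^q\,\P[G_R(y)^q\mid A_\theta].
\]
By Assumption~\ref{ass:2}, this is bounded uniformly in $\theta$.

Fubini's theorem now shows that, for almost every sample, $e_n\to0$ $Q$-almost everywhere and $M\in L^q(Q)$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Assumption~\ref{ass:2}, the derivative of $z\mapsto\P[L(y,z)]$ is $\P[L'(y,z)]$. It is strictly increasing and vanishes at $\hat F_0$. For each rational $\epsilon>0$, almost surely for large $n$,
\[
\P_n[L'(y,\hat F_0-\epsilon)]<0<\P_n[L'(y,\hat F_0+\epsilon)].
\]
So $\hat F_0^n$ exists for large $n$ and tends to $\hat F_0$. Fix a sample for which this holds, together with the conclusion of Theorem~\ref{thm:operator} for $r=q$.

Let $T<t_{\max}$. Let $B$ be the closed ball of $\W^q$ with center $0$ and radius $1+\sup_{t\leq T}\norm{\hat F_t}_{\W^q}$, and let $C$ be a Lipschitz constant of $\T$ on $B$ for the norm of $\W^q$. Then
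\[
\eta_n=\norm{\hat F_0^n-\hat F_0}_{\W^q}+T\sup_{F\in B}\norm{\T_n(F)-\T(F)}_{\W^q}\longrightarrow0.
\]
Take $n$ so large that $\eta_ne^{CT}<1$, and put $u_n(t)=\norm{\hat F_t^n-\hat F_t}_{\W^q}$. Suppose that $t\leq T$ and that $u_n$ is defined and at most $1$ on $[0,t]$. Both solutions then lie in $B$ up to time $t$. Writing
\[
\T_n(\hat F_s^n)-\T(\hat F_s)=(\T_n-\T)(\hat F_s^n)+\big(\T(\hat F_s^n)-\T(\hat F_s)\big)
\]
and integrating, we get $u_n(t)\leq\eta_n+C\int_0^tu_n(s)\,\rmd s$. Gr\"onwall's lemma gives
\[
u_n(t)\leq\eta_ne^{CT}<1.
\]
The continuous function $u_n$ starts below $1$, and therefore cannot reach $1$ by time $T$. So $\hat F^n$ stays in $B$, and by Proposition~\ref{prop:ode} it is defined on all of $[0,T]$. We conclude that $\sup_{t\leq T}u_n(t)\leq\eta_ne^{CT}\to0$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:example}}\label{sec:example}

We perturb the squared loss by rare, tall peaks of $L''$. They average out in the population, but the empirical process cannot cross them.

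\begin{proof}
The Fej\'er kernel $\kappa_N(t)=\sum_{\abs k<N}(1-\abs k/N)e^{2\pi\mathrm{i}kt}$ is nonnegative and equals $N$ at the integers. For $1\leq j\leq N$, set
\[
\rho_{N,j}(z)=\tfrac12\big(1+\kappa_N(Nz+j/N)\big).
\]
This function is at least $1/2$, has integral $1$ on every interval of length one, and has average $1$ over $j$. It equals $(N+1)/2$ at points spaced $1/N$ apart, which we call its peaks.

Take $p=d=K=1$. Let $X$ be uniform on $\{0,\frac12,1\}$, and let $f$ take the values $20,-50,30$ at these three points. Given $X=0$, let $N$ be an integer with $\mathbb{P}(N\geq k\mid X=0)=k^{-1/2}$ for $k\geq1$. Otherwise let $N=1$. Given $(X,N)$, let $J$ be uniform on $\{1,\dots,N\}$. Let $Y\in\mathcal{Y}=\mathbb{N}$ be the index of $(X,N,J)$ in an enumeration of the possible triples. If $y$ is the index of $(x,N,j)$, define the smooth function $L(y,\cdot)$ by
\[
L(y,0)=0,\qquad L'(y,0)=-f(x),\qquad L''(y,z)=\rho_{N,j}(z).
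\]
Then $\abs{L'(y,z)+f(x)}\leq\lceil\abs z\rceil$, $\ell_1(x,z)=z-f(x)$, $\ell_2=1$ and $\E[L(Y,z)]=z^2/2$. So Assumptions~\ref{ass:1}--\ref{ass:4} hold, for every $q$ and with both alternatives of Assumption~\ref{ass:3}, and $\hat F_0=0$.

The leaf containing $0$ never contains $1$, and it contains $\frac12$ with probability $\frac12$. Put $\alpha_w=-\mu[L'(y,F(x))\1_{\{x=w\}}]$ and $\gamma_w=\mu[L''(y,F(x))\1_{\{x=w\}}]$. Then
\[
2\,\T_\mu(F)(0)=\frac{\alpha_0}{\gamma_0}+\frac{\alpha_0+\alpha_{1/2}}{\gamma_0+\gamma_{1/2}}.
\]
For $\mu=\P$ and $F=0$, the right-hand side equals $20-15>0$. We can thus fix $T\in(0,t_{\max})$ such that $\hat F_T(0)>0$ and $\norm{\hat F_t}_\infty\leq1/2$ on $[0,T]$.

Now take $\mu=\P_n$ and $\norm F_\infty\leq1$. Then $\alpha_0\leq21\,\P_n(\{0\})$, $\alpha_{1/2}\leq-49\,\P_n(\{\frac12\})$ and $\gamma_{1/2}\leq1$. Almost surely, for large $n$ and all such $F$, we get $\alpha_0\leq8$ and $\alpha_0+\alpha_{1/2}\leq-9$. Hence
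\begin{equation}\label{eq:barrier}
2\,\T_n(F)(0)\leq\frac8{\gamma_0}-\frac9{\gamma_0+1}<0\qquad\text{whenever }\gamma_0>8.
\end{equation}
Moreover, $\mathbb{P}(\max_{i\leq n}N_i<16n)\leq e^{-\sqrt n/12}$. By the Borel--Cantelli lemma, almost surely for large $n$ there is $i\leq n$ with $N_i\geq16n$, and necessarily $X_i=0$. If $F(0)$ is a peak of $\rho_{N_i,J_i}$, then $\gamma_0\geq(N_i+1)/(2n)>8$.

Suppose that, for such a sample, $\sup_{t\leq T}\norm{\hat F_t^n-\hat F_t}_\infty\to0$. For large $n$ we have $\norm{\hat F_t^n}_\infty\leq1$ on $[0,T]$ and $\hat F_T^n(0)-\hat F_0^n(0)>1/(16n)$. A peak of $\rho_{N_i,J_i}$ then lies strictly between $\hat F_0^n(0)$ and $\hat F_T^n(0)$. When $t\mapsto\hat F_t^n(0)$ first reaches this peak, its derivative is nonnegative. This contradicts~\eqref{eq:barrier}.
\end{proof}

\end{document}
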